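# Zero-Order Nash Equilibrium Seeking in Separable n-Cluster Games under Adversarial Clocks: The Optimal Rate Is $T^{-\Theta(1/n)}$

Claude

*Autonomous unpublished manuscript*

*Abstract—* **Two-point gradient play solves strongly monotone n-cluster games with mean squared error $O(1/T)$ after $T$ plays. It sends no messages between clusters, but it needs a common clock. We determine, within a factor of two in the exponent, what is possible without that clock. In our model cost values are exact, actions move linearly between set-points, and each cluster has $T$ plays. An adversary who sees the set-points controls the clusters' speeds without any bound. The games are separable: each cost is a well-conditioned function of the cluster's own action plus a Lipschitz externality. For fixed $n\ge2$ and fixed cluster sizes, every randomized algorithm has worst-case mean squared error $\Omega(T^{-2/n})$ up to logarithmic factors, and a deterministic algorithm attains $O(T^{-1/n})$. For algorithms that add preset perturbations to a state of bounded path length, as ours does, the lower bound improves to $\Omega(T^{-1/(n-1/2)})$ if the adversary also knows the random seed. Deterministic algorithms need $2^{\Omega(n)}$ plays for constant accuracy even if no two plays overlap.**

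## I. Introduction

Many networked systems consist of groups that cooperate internally and compete with each other. An *n-cluster game* models each group as a player whose cost is the average of its agents' costs. The agents often have only *zero-order information*: they can measure their costs but cannot differentiate them.

In this setting, the method of [2] reaches a neighborhood of the Nash equilibrium, and that of [3] converges to it. Tatarenko [1] gives a fully distributed method with mean squared error $O(1/t)$ after $t$ outer iterations, and leaves scalability as a question. Although its clusters never communicate, they must all play their states together and then play their perturbed actions together. We ask whether this remaining coordination can be removed.

That two-point estimates require coordination between players was pointed out in [4]. Existing asynchronous zero-order methods restrict the timing, through independent random activations [5], local timers [6], or a bound on the asynchrony [7]. Closest in spirit to our work is [8], where a player biases a standard bandit algorithm by correlating its exploration with that of its opponent. In our setting every cluster follows the protocol, only the timing is hostile, and the main lower bound covers all algorithms. Recent lower bounds for exact function values [9], [10] concern one optimizer who chooses the whole query point, and are polynomial in the dimension. We know of no earlier lower bound for all zero-order algorithms under unrestricted timing.

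We study separable games, in which every cluster has a dominant action. With gradients, or with a common clock, they can be solved at a geometric rate. Our results for adversarial, unbounded speeds and linear transitions between set-points are as follows.

- For fixed $n$, every randomized algorithm has worst-case mean squared error $\Omega(T^{-2/n}/\ln^{n-2}T)$ (Theorem 1). Thus $O(1/T)$ cannot be improved for two clusters and cannot be attained for three or more.
- A deterministic algorithm reaches squared error $\varepsilon$ in $O(\varepsilon^{-n})$ plays for fixed $n$ and fixed cluster sizes (Theorem 3).
- Algorithms with preset perturbations and a state of bounded path length need $\Omega(\varepsilon^{-(n-1/2)})$ plays against timings that may depend on the seed, even with linear externalities (Theorem 2). Our algorithm is of this type.
- Deterministic algorithms need more than $2^{(n-7)/6}$ plays to guarantee an error below 1, even if plays never overlap (Theorem 4).

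**Notations.** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, $e_l$ for the $l$th unit vector, and $\mathcal P_Y$ for the projection onto $Y$. The total variation of a path or sequence is $\mathrm{TV}(\cdot)$. The oscillation of a function on an interval is its maximum minus its minimum there. Intervals are *non-overlapping* if they share at most an endpoint. Powers of two may have negative exponents.

## II. Nash Equilibrium Seeking Problem

There are $n\ge2$ clusters. Cluster $i$ has $n_i\le d$ agents, action set $\Omega_i=[-1,1]^{n_i}$, and cost $J_i=\frac1{n_i}\sum_jJ_i^j$. We do not charge for communication inside a cluster, so its agents may pool their observations. Different clusters exchange no messages.

**Assumption 1.** *Each cost has the form $J_i(x)=f_i(x_i)+g_i(x_{-i})$, where $\frac12I\preceq\nabla^2f_i\preceq\frac32I$ and the externality $g_i$ satisfies*
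$$|g_i(x_{-i})-g_i(x'_{-i})|\le\sum_{j\ne i}\|x_j-x_j'\|.$$

Such games satisfy Assumptions 1–4 of [1] with strong monotonicity constant $1/2$. The equilibrium is $x_i^*=\arg\min_{\Omega_i}f_i$.

**Assumption 2.** *Cluster $i$ starts at $z_i(0)=0$ and chooses set-points $z_i(1),\dots,z_i(T)\in\Omega_i$. We extend $z_i$ to $[0,T]$ by linear interpolation. Its clock $\tau_i$ is a continuous nondecreasing map from real time onto $[0,T]$, and its action at real time $t$ is $x_i(t)=z_i(\tau_i(t))$. When $\tau_i$ first reaches an integer $k\ge1$, play $k$ is complete and the agents observe their exact costs at $x(t)$. The cluster then chooses $z_i(k+1)$ from its own observations and a random seed, which all clusters may share.*

The collection of clocks is called the *timing*. A timing rule is *causal* if it advances the clocks using only the game and the set-points chosen so far. Unbounded relative speeds are the usual feature of total asynchrony [11], and a budget on each cluster's own plays is the wait-free measure of [12]. The error of a run is
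$$\mathrm{err}=\max_i\|z_i(T)-x_i^*\|.$$

**Remark 1.** With gradient information, the iteration $z\mapsto\mathcal P_{\Omega_i}\{z-\nabla f_i(z)\}$ halves the error under every timing. With zero-order information and a common clock, the clusters can take turns computing finite differences, so $O(nd\ln(d/\varepsilon))$ plays give $\mathrm{err}^2\le\varepsilon$. The difficulty arises only when both gradients and the clock are missing.

## III. Zero-Order Play without a Common Clock

### A. Construction Discussion

In all our lower bounds the agents of a cluster have identical costs. Let $\xi_i$ be the first coordinate of $x_i$. The reference game $\Gamma_0$ has the costs
$$J_i=f(x_i):=\tfrac12\|x_i-\tfrac12e_1\|^2.$$
Fix the seed. A cluster with this cost chooses the same set-points under every timing. We call their interpolated first coordinate $\zeta_i:[0,T]\to[-1,1]$ its *solo path*.

For $0<\delta\le1/16$ let
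$$\phi(s)=2\delta^2\Big(\sin\frac{2s-1}{4\delta}+\sin\frac1{4\delta}\Big).$$
Then $\phi(0)=0$, $|\phi|\le4\delta^2$, $|\phi'|\le\delta=\phi'(\frac12)$, and $|\phi''|\le\frac12$. Hence $f(x_v)+\phi(\xi_v)$ is admissible in Assumption 1, and the first coordinate of its minimizer lies in $[\frac12-2\delta,\frac12-\frac23\delta]$. If a cluster $v$ makes the same observations with and without the term $\phi$, then $\mathrm{err}\ge\delta/3$ in one of the two runs.

We hide $\phi$ by timing the other clusters' moves. For $b>0$, let $N_i(b)$ be the largest number of non-overlapping intervals on each of which $\zeta_i$ has oscillation at least $b$. Put $V_i(b)=bN_i(b)$. Subdividing intervals by continuity, and subdividing each linear piece, gives
$$N_i(b/m)\ge mN_i(b)\quad(m\in\mathbb N),\qquad \mathrm{TV}(\zeta_i)\le V_i(b)+Tb.\tag{1}$$
In particular, $V_i(b/2)\ge V_i(b)$. If $\mathrm{err}<\delta/3$ in $\Gamma_0$, then every solo path ends above $1/4$, so
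$$N_i(1/4)\ge1\quad\text{for all }i.\tag{2}$$

The plan is to split the signal $\phi(\xi_v)$ into layers of decreasing amplitude, as in a chaining argument. Each layer is cancelled by a cluster that oscillates more often than $v$ at the relevant scale.

### B. Imitation of Cost Values

Let $\zeta$ be a solo path with counts $N$ and $V$. For $b\ge0$ define the sample-and-hold sequence $\zeta^{[b]}$ by $\zeta^{[b]}(0)=0$ and
$$\zeta^{[b]}(k)=\begin{cases}\zeta(k)&\text{if }|\zeta(k)-\zeta^{[b]}(k-1)|\ge b,\\ \zeta^{[b]}(k-1)&\text{otherwise.}\end{cases}$$
Take scales $b_1\ge\dots\ge b_{p-1}>b_p=0$ and a sequence $\beta$ with $\beta(0)=0$. Put $w_0=0$ and, for $r\in[p]$,
$$w_r(k)=\phi\big(\zeta^{[b_r]}(k)+\beta(k)\big),\qquad y_r=w_r-w_{r-1}.\tag{3}$$
The amplitudes of these layers are
$$a_1=4\delta^2,\qquad a_r=2\delta b_{r-1}\quad(r\ge2).\tag{4}$$

**Lemma 1.** *For $b>0$, the sequence $\zeta^{[b]}$ changes at most $N(b)$ times and $\mathrm{TV}(\zeta^{[b]})\le2V(b)$. Moreover, $y_r(0)=0$, $|y_r|\le a_r$, and $\sum_ry_r(k)=\phi(\zeta(k)+\beta(k))$.*

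*Proof.* Suppose that $\zeta^{[b]}$ changes by $\Delta\ge b$ at time $k$. Let $k'$ be the time of its previous change, or $0$ if there is none. Then $|\zeta(k)-\zeta(k')|=\Delta$. So $[k',k]$ contains $\lfloor\Delta/b\rfloor\ge\max\{1,\Delta/(2b)\}$ non-overlapping intervals of oscillation at least $b$. This proves the first sentence. The second follows from $|\zeta^{[b]}(k)-\zeta(k)|\le b$, the bounds on $\phi$, and telescoping. ∎

**Lemma 2.** *Let $N(2\pi a)\ge m$, and let $m$ targets in $[-a,a]$ be revealed one at a time. For each target, advance the clock until $a\sin(\zeta/a)$ equals it. Then all targets are met.*

*Proof.* On each of the $m$ intervals, $a\sin(\zeta/a)$ takes every value in $[-a,a]$. By induction, the $l$th target is met by the end of the $l$th interval. ∎

**Lemma 3.** *Let $V(4a)>0$, and let targets $u_1,u_2,\ldots\in[-a,a]$ with $\mathrm{TV}(u)\le\frac34V(4a)$ be revealed one at a time. Knowing $\zeta$, one can choose nondecreasing $s_k$ and $s_k'$ online so that $\zeta(s_k)-\zeta(s_k')=u_k$.*

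*Proof.* There are $m=N(4a)$ non-overlapping intervals on each of which $\zeta$ passes from some level $\ell$ to $\ell\pm4a$. We use them in order. Consider an upward passage; for a downward one, exchange the roles of $s$ and $s'$.

For $h\in[0,4a]$, let $\theta(h)$ be the first time in the interval at which $\zeta=\ell+h$. This function is increasing. We take $s_k=\theta(h)$ and $s'_k=\theta(h')$ with $h-h'=u_k$. For the first target served in the interval, $h$ and $h'$ are its positive and negative parts. Afterwards, each increase of the target is added to $h$ and each decrease to $h'$. If this would push $h$ or $h'$ above $4a$, we serve the target from the next interval instead.

Initially $h,h'\le a$, so each abandoned interval accounts for more than $3a$ of $\mathrm{TV}(u)\le3am$. Hence fewer than $m$ intervals are abandoned. ∎

### C. Main Results

**Theorem 1.** *Let Assumption 2 hold and $T\ge1$. For every deterministic algorithm, some game satisfying Assumption 1 and some causal timing rule give $\mathrm{err}\ge T^{-1/n}/302$. For every randomized algorithm, some such game and rule, both independent of the seed, give*
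$$\mathbb E\{\mathrm{err}^2\}\ge\frac{10^{-5}\,T^{-2/n}}{n!\,(n+4+\log_2T)^{n-2}}.$$

*Proof.* Let $q=\lceil T^{1/n}\rceil$ and $\delta=1/(16\pi q)$, so that $\delta/3\ge T^{-1/n}/302$. Let $\mathcal B$ be the set of powers of two in $(1/(4q^{n-1}),4]$. Then $|\mathcal B|\le n+4+\log_2T$.

*A finite family of instances.* An instance is indexed by an ordering $(j_1,\dots,j_{n-1},v)$ of the clusters with $j_1=1$, and by scales $b_1\ge\dots\ge b_{n-2}$ in $\mathcal B$. Put $b_{n-1}=0$ and define $a_r$ by (4). All clusters other than $v$ keep the cost $f$, and
$$J_v=f(x_v)+\phi(\xi_v)-\sum_{r=1}^{n-1}a_r\sin(\xi_{j_r}/a_r).$$
This game satisfies Assumption 1.

The timing rule is as follows. Once $v$ has chosen its $k$th set-point, compute the layers $y_r(k)$ in (3) from the first coordinates of its actual set-points, with $\beta=0$. For each layer that has changed, advance cluster $j_r$ until $a_r\sin(\xi_{j_r}/a_r)=y_r(k)$ or its plays run out. Then let $v$ complete play $k$. When $v$ has finished, let the others finish. This rule is causal.

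*Choice of the instance.* Fix a seed for which $\mathrm{err}<\delta/3$ in $\Gamma_0$, so that (2) holds. Remove cluster $j_1=1$. For $r=1,\dots,n-2$, let $b_r$ be the smallest power of two such that
$$N_j(b_r)<q^{r+1}\quad\text{for every remaining cluster }j.$$
We have $N_j(4)=0$. By (1) and (2), we also have $N_j(b)\ge1/(4b)$ for powers of two $b\le1/4$. Hence $b_r\in\mathcal B$. The scales are nonincreasing, because the threshold grows and the set of remaining clusters shrinks. By minimality, some remaining cluster $j_{r+1}$ has $N_{j_{r+1}}(b_r/2)\ge q^{r+1}$, and we remove it. Let $v$ be the last cluster left.

*All targets are met.* We have $2\pi a_1\le1/(8q^2)$ and $2\pi a_{r+1}=b_r/(4q)$. So (1) and (2) give
$$N_{j_r}(2\pi a_r)\ge2q^{r+1},\qquad r\in[n-1].\tag{5}$$
Consider the layers of the solo path $\zeta_v$. By Lemma 1, layer $r\le n-2$ changes at most $2N_v(b_r)<2q^{r+1}$ times. Layer $n-1$ changes at most $T\le q^n$ times. By (5) and Lemma 2, every cluster $j_r$ meets all its targets as long as $v$ follows its solo path.

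In that case the sine terms cancel $\phi(\xi_v)$ exactly, so $v$ observes what it observes in $\Gamma_0$. By induction on $k$, it follows its solo path to the end. Hence $\mathrm{err}\ge\delta/3$ in this instance.

*Conclusion.* For every seed, $\mathrm{err}\ge\delta/3$ in $\Gamma_0$ or in one of the instances. This proves the deterministic claim. Including $\Gamma_0$, there are at most $n!\,|\mathcal B|^{n-2}$ instances, and their mean squared errors sum to at least $\delta^2/9$. This proves the randomized claim. ∎

The externalities above are analytic and uniformly Lipschitz, but their curvature grows with $T$. The next result uses linear externalities and nearly doubles the exponent of $1/\varepsilon$, for a restricted class of algorithms.

We say that an algorithm has *preset perturbations and state length $\Lambda$* if
$$z_i(k)=\mu_i(k)+\pi_i(k),$$
where $\pi_i$ depends only on the seed and $\mathrm{TV}(\mu_i)\le\Lambda$ in every run. The state $\mu_i$ may depend on the observations in any way. For example, gradient play with step sizes $O(1/t)$ and bounded gradient estimates has $\Lambda=O(\ln T)$.

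**Theorem 2.** *Let Assumption 2 hold, and consider an algorithm with preset perturbations and state length $\Lambda>0$. There are $2n+1$ games satisfying Assumption 1, with linear externalities, such that for every seed one of them has a timing with*
$$\mathrm{err}\ge\tfrac1{384}\min\{T^{-1/(2n-1)},\Lambda^{-1}\}.$$
*Consequently, if the timing may depend on the seed, one of these games gives*
$$\mathbb E\{\mathrm{err}^2\}\ge\frac{10^{-6}}n\min\{T^{-1/(n-1/2)},\Lambda^{-2}\}.$$

*Proof.* Let $Q\ge2$ be the smallest power of two with $Q\ge\max\{(2T)^{1/(2n-1)},8\Lambda\}$. Put $\delta=1/(8Q)$. Then $\delta/3$ is at least the claimed error.

The games are $\Gamma_0$ and, for each $v$, two games $\Gamma_v$ and $\Gamma'_v$ that differ from $\Gamma_0$ only in the cost of $v$:
$$\Gamma_v:\ J_v=f(x_v)+\sum_{j\ne v}\xi_j,\qquad\Gamma_v':\ J_v=f(x_v)+\phi(\xi_v)+\sum_{j\ne v}\xi_j.$$
Fix a seed. As before, we may assume (2).

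*Choice of the clusters.* Start with $a_1=4\delta^2$. At step $r$, remove the remaining cluster $j_r$ with the largest $V_j(4a_r)$, and call this value $W_r$. Then distinguish two cases.

- If some remaining cluster $v$ has $\mathrm{TV}(\zeta_v)\le QW_r$, stop with $p=r$ and $b_p=0$.
- Otherwise, let $b_r$ be the smallest power of two with $V_j(b_r)\le QW_r$ for all remaining $j$, and put $a_{r+1}=2\delta b_r$.

In the second case $b_r$ exists by (1). Also $b_r\le4a_r$, by the choice of $j_r$. By minimality, some remaining cluster has $V_j(b_r/2)>QW_r$. Since $4a_{r+1}=b_r/Q\le b_r/2$, we obtain
$$W_{r+1}\ge QW_r,\qquad a_{r+1}\le a_r/Q,$$
and the scales $b_r$ decrease. Moreover, $4a_1=1/(4Q^2)$ and $W_1\ge1/4$.

If step $n-1$ is reached, then $4a_{n-1}\le Q^{-n}/4$ and $W_{n-1}\ge Q^{n-2}/4$. By (1) and $T\le Q^{2n-1}/2$, the last cluster satisfies
$$\mathrm{TV}(\zeta_v)\le W_{n-1}+Q^{n-1}/8\le QW_{n-1}.$$
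So the procedure stops with $p\le n-1$.

*Two indistinguishable runs.* We construct runs of $\Gamma_v$ and $\Gamma_v'$ together. Suppose that the first $k-1$ observations of $v$ agree in the two runs. Then its $k$th set-point is the same in both. Write its first coordinate as $\zeta_v(k)+\beta(k)$. The perturbations are the same as in $\Gamma_0$, so $\mathrm{TV}(\beta)\le2\Lambda$ on the part constructed so far.

Form the layers (3). By Lemma 1, $|y_r|\le a_r$ and
$$\mathrm{TV}(y_r)\le\delta(4QW_r+4\Lambda)\le\tfrac12W_r+\tfrac1{16}\le\tfrac34W_r.$$
Lemma 3 therefore supplies clock values $s_{r,k}$ and $s'_{r,k}$ with
$$\zeta_{j_r}(s_{r,k})-\zeta_{j_r}(s'_{r,k})=y_r(k).$$
Advance $j_r$ to $s_{r,k}$ in $\Gamma_v$ and to $s'_{r,k}$ in $\Gamma'_v$. Keep all unused clusters at clock value $0$ until $v$ has finished. The two externalities now differ by $\sum_ry_r(k)=\phi(\xi_v)$, so the $k$th observations agree as well.

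Thus $\mathrm{err}\ge\delta/3$ in one of the two runs. Averaging over the $2n+1$ games gives the last claim. ∎

We turn to the upper bound. Clusters with larger indices use smaller perturbations, so their probes barely disturb those with smaller indices. In return, they repeat each measurement often enough to outlast all the larger moves.

Given $\varepsilon\in(0,1)$, let $\rho=3/4$ and let $K$ be the smallest integer with $d\rho^{2K}\le\varepsilon$. Put
$$\eta=\rho^K,\quad \lambda=\frac{\eta}{40},\quad h_i=\lambda^i,\quad L_i=64nd\Big(\frac{97d}\eta\Big)^{i-1},\quad r_k=\sqrt d\,\rho^k.$$
Cluster $i$ starts with the state $\mu=0$ and performs the following steps for $k=0,\dots,K-1$.

1. For each $l\in[n_i]$, it plays the pair $\mu$, $\mu+h_ie_l$ a total of $M_{i,k}=\lceil L_i/(h_i\rho^k)\rceil$ times. Let $D_l$ be the average of the observed differences of $J_i$, divided by $h_i$.
2. Agent $l$ projects $\mu_l-D_l$ onto $[-1,1-h_i]$. She adopts the result if it lies within $2r_k$ of $\mu_l$, and otherwise keeps $\mu_l$.

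The cluster spends its remaining plays at its final state. As in [1], the shrunken action set keeps all queries feasible.

**Theorem 3.** *Under Assumptions 1 and 2, this algorithm achieves $\mathrm{err}^2\le\varepsilon$ for every timing, provided that*
$$T\ge8nd\,(7000\,d^2/\varepsilon)^n.$$
*It has preset perturbations and state length $8d$.*

*Proof.* Whatever is observed, step 2 gives $\mathrm{TV}(\mu_j)\le\sqrt d\sum_k2r_k\le8d$. Since $\sum_{k<K}\rho^{-k}\le3/\eta$, we have $\sum_kM_{j,k}\le6L_j/(h_j\eta)$. Hence the perturbations satisfy
$$\|\pi_j\|\le h_j,\qquad\mathrm{TV}(\pi_j)\le12dL_j/\eta.$$

Fix $i$, $k$ and $l$. The $M_{i,k}$ pairs occupy non-overlapping intervals of real time. We bound the changes of $g_i$ over these intervals using the total variation of every state, the total variation of $\pi_j$ for $j<i$, and the amplitude of $\pi_j$ for $j>i$. This gives
$$|D_l-\partial_lf_i(\mu)|\le\frac34h_i+\sum_{j>i}\frac{2h_j}{h_i}+\frac{\rho^k}{L_i}\Big(8nd+\frac{12d}\eta\sum_{j<i}L_j\Big),$$
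where the first term is the finite-difference bias.

Summing the geometric series of the $L_j$ shows that the last term is at most $\rho^k/8$. Projecting onto $[-1,1-h_i]$ instead of $[-1,1]$ adds at most $h_i$ per coordinate. The total error per coordinate is therefore at most $4\lambda+\rho^k/8\le\rho^k/4$.

The exact projected gradient step is a $\frac12$-contraction with fixed point $x_i^*$. So if $\|\mu-x_i^*\|\le r_k$, the proposed point lies within $r_k/2+r_k/4=r_{k+1}$ of $x_i^*$. It is then within $2r_k$ of $\mu$, and every agent adopts it. By induction, the final error is at most $r_K\le\sqrt\varepsilon$.

Each cluster needs at most
$$1+\frac{12dL_n}{h_n\eta}\le8nd\,(3880\,d/\eta^2)^n$$
plays. The claim follows from $\eta^2\ge9\varepsilon/(16d)$. ∎

**Remark 2.** The lower bounds are worst-case statements for each horizon $T$. They use unbounded speed ratios and timings that depend on the plays. They do not contradict [1], [5]–[7], and we claim nothing for a fixed bound on clock drift.

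## IV. Examples

We test two features of the model: that a cluster can be observed in the middle of a move, and that we count each cluster's own plays.

### A. Plays That Do Not Overlap

Call a timing *sequential* if every play is completed before any other begins. It then makes no difference whether actions move gradually or switch instantly.

**Theorem 4.** *Let Assumption 2 hold and $1\le T\le2^{(n-7)/6}$. For every deterministic algorithm, some game satisfying Assumption 1 and some sequential timing give $\mathrm{err}\ge1$.*

Together with Theorem 3, this shows that the deterministic complexity is $2^{\Theta(n)}$ for fixed $d$ and fixed $\varepsilon<1$. The proof uses a weight-balanced partition in the spirit of [13], [14].

*Proof.* Take the solo paths $\zeta_j$ for the costs $\frac12\|x_j\|^2$. In this proof all intervals have integer endpoints, and $N_j$ counts only such intervals. Let $A_j(m)$ be the largest $b$ with $N_j(b)\ge m$, or $0$ if there is none.

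For $c=0,\dots,\lfloor1+2\log_2T\rfloor$, put $m_c=\lceil2^{(c-1)/2}\rceil$. Remove the three remaining clusters with the largest $A_j(m_c)$ and assign them to the label $c$. At most $6+6\log_2T\le n-1$ clusters are removed. Let $v$ be one that remains.

*Weights.* Give an interval on which $\zeta_v$ has oscillation $b>0$ the weight $N_v(b)^{-2}\ge T^{-2}$. Give all other intervals weight $0$. In a non-overlapping family, the $k$th largest weight is at most $k^{-2}$. Let $W(I)$ be the largest total weight of a non-overlapping family inside $I$. Then $W$ is superadditive and $W<2$.

*A binary tree.* Start from $[1,T]$. If a node $I=[s,t]$ has $W(I)>0$, let $u$ be the largest integer with $W([s,u])\le W(I)/2$. Split $I$ into $[s,u]$ and $[u+1,t]$. By superadditivity, both children have $W\le W(I)/2$.

Label a split node $I$ by the integer $c$ with $2^{-c}<W(I)\le2^{1-c}$. Then $0\le c\le1+2\log_2T$. Labels strictly increase down the tree, so nodes with the same label are disjoint. The nodes with label $c$ have two properties.

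- The weight of each is at most $2^{1-c}$, so its oscillation is at most $A_v(m_c)$.
- There are at most $3m_c$ of them. To see this, merge their maximizing families. At most $m_c$ nodes contain one of the $m_c$ heaviest intervals. The other nodes have total $W$ at most $\sum_{k>m_c}k^{-2}\le1/m_c$, so there are at most $2^c/m_c\le2m_c$ of them.

*The timing.* Distribute the nodes with label $c$ among the three assigned clusters, at most $m_c$ to each. A cluster $j$ that receives a node has integers $s_1<t_1\le s_2<\dots<t_{m_c}$ with $|\zeta_j(t_l)-\zeta_j(s_l)|\ge A_v(m_c)$.

Hold its clock at $s_l$ while $v$ makes the plays in the left child of its $l$th node. Hold it at $t_l$ while $v$ makes those in the right child. These requirements are monotone and can be met by a sequential timing.

*The game.* Let $Y(k)$ be the vector of the other clusters' first coordinates when $v$ completes play $k$. If $\zeta_v(k)\ne\zeta_v(k')$, the smallest node containing both $k$ and $k'$ separates them. Hence
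$$|\zeta_v(k)-\zeta_v(k')|\le\|Y(k)-Y(k')\|_\infty.$$
McShane's extension [15],
$$\Psi(Y)=\min_k\{\zeta_v(k)+\|Y-Y(k)\|_\infty\},$$
is therefore 1-Lipschitz and satisfies $\Psi(Y(k))=\zeta_v(k)$.

Replace the cost of $v$ by $\frac12\|x_v\|^2\pm(\xi_v-\Psi(\xi_{-v}))$. With either sign, $v$ makes its solo observations and ends at the same point. The two equilibria have $\xi_v^*=\mp1$, so one of the errors is at least 1. ∎

### B. Rounds Instead of Plays

A *round* is a period in which every cluster performs at least one whole play. Counting rounds lets fast clusters play without limit. For deterministic algorithms, however, no bound on the number of rounds exists once the game has any coupling.

**Proposition 1.** *Let two single-agent clusters move as in Assumption 2 and run a deterministic algorithm forever. For every $\gamma\in(0,1]$ and $R\in\mathbb N$, there are a game and a timing under which, at some time after $R$ rounds, a cluster's estimate is at least $\gamma/4$ from its equilibrium action. The pseudo-gradient is affine and strongly monotone, with cross-derivatives at most $\gamma$. The costs are Lipschitz on the action set uniformly in $R$.*

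*Proof.* Take the solo paths in $\Gamma_0$, and call $R$ consecutive set-points a window. Suppose first that no window is constant. Let $v$ be the cluster with the smaller infimum of window oscillations, and let $j$ be the other.

Let $a>0$ be the least oscillation among the windows of $j$ starting at $2lR+1$, $l\in[R]$. Then $v$ has a window of oscillation less than $2a$. This window lies in $[c-a,c+a]$ for some $c\in[-1,1]$. Add to $J_v$ the term
$$\gamma x_j\big(x_v-c-a\sin(2\pi x_j/a)\big).$$

Hold $j$ at $x_j=0$ until $v$ reaches its window. Before the $l$th play of that window, advance $j$ to a point of its own $l$th window at which the bracket will vanish. The added term is then zero at every observation, and $R$ rounds elapse.

If some window is constant, let $v$ be its cluster and $c$ its value. Omit the sine, and let $j$ make one play before each play of the window.

In both cases the added term moves $x_v^*$ by $\gamma/2$ without changing the observations. So the estimate of $v$ is wrong by at least $\gamma/4$ in this game or in $\Gamma_0$. ∎

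## V. Conclusion

The common clock in fully distributed zero-order gradient play cannot be removed at polynomial cost if the timing is adversarial. For separable games with linear transitions between set-points, the optimal exponent of the mean squared error lies between $1/n$ and $2/n$. For preset perturbations and bounded state length, against timings that may depend on the seed, it lies between $1/n$ and $1/(n-\frac12)$.

We have not determined the exact exponent. It also remains open whether Theorem 1 holds with externalities of bounded curvature, and whether Theorem 4 extends to randomized algorithms.
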